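\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}

\title{The range of finite-horizon sufficientness postulates\\
for measure-valued P\'olya sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

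\begin{document}
\maketitle

\begin{abstract}
Sariev and Savov characterized exchangeable measure-valued P\'olya sequences (MVPS) by a postulate on the predictive distributions at every sample size. We ask how many observations of an infinite exchangeable sequence must still follow the urn model, in total variation, when the postulate covers only the first $N$. Suppose that the MVPS describing these $N$ observations has infinitely many latent colors, and let $\kappa_n$ be the expected number of them seen in $n$ draws. Fix $\varepsilon>0$ and let $n\to\infty$. For $N\leq(e^{-1}-\varepsilon)\sqrt{n\kappa_n}$ we construct exchangeable sequences that agree exactly with the MVPS up to time $N$ and are asymptotically singular to it at time $n$. For $N\geq(1+\varepsilon)\sqrt{n\kappa_n}$, every exchangeable sequence that agrees with it up to time $N$ is asymptotically indistinguishable from it at time $n$. For a Dirichlet process with diffuse base measure, and for Ewens partitions, the postulate therefore controls a number of observations of exact order $N^2/\log N$. We also prove an upper bound, with a larger constant, for arbitrary exchangeable sequences on Polish spaces.
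\end{abstract}

\section{Introduction}

A sufficientness postulate selects a Bayesian model by stating which features of the sample may be used in prediction. Johnson's postulate leads in this way to the Dirichlet distribution \cite{zabell}, and linearity in the empirical measure leads to the Dirichlet process \cite{regazzini,lo}; see \cite{fortini} for a survey. Sariev and Savov \cite{source} considered exchangeable sequences with marginal distribution $\nu$ such that
\begin{equation}\label{postulate}
\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=(1-a_n)\nu(\cdot)+\frac{a_n}{n}\sum_{i=1}^nR_{X_i}(\cdot),
\end{equation}
where $a_n\in(0,1)$ and $R$ is a probability kernel. Their Theorem 3.1 shows that if \eqref{postulate} holds for all $n$, then the process is a \emph{measure-valued P\'olya sequence} (MVPS).

This hypothesis consists of infinitely many judgments. A statistician may accept exchangeability, yet be willing to assert \eqref{postulate} only for $n=1,\ldots,N-1$. We then say that the postulate holds \emph{with horizon $N$}. For $N\geq3$, the first $N$ observations still have the law of an MVPS (Proposition \ref{prop:finite}). Exchangeability carries some of this information to later observations, and our aim is to determine how far.

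The answer depends on $\kappa_n$, the expected number of distinct measures among $R_{X_1},\ldots,R_{X_n}$ under that MVPS. Our main result, Theorem \ref{thm:main}, shows that when $\kappa_n\to\infty$, the horizon needed to control $n$ observations in total variation lies asymptotically between
\[e^{-1}\sqrt{n\kappa_n}\qquad\text{and}\qquad\sqrt{n\kappa_n}.\]
The constants do not depend on the parameters of the urn. For a Dirichlet process with concentration $\theta$ and diffuse base measure, horizon $N$ thus controls the first $cN^2/(2\theta\log N)$ observations if $c<1$. If $c>e^2$, the law of these observations can be asymptotically singular to that of the urn.

The closest earlier results that we know concern two colors. Bogdanov et al.\ \cite{bmtw} proved that symmetric laws on sufficiently long binary strings with equal $N$-dimensional marginals have $n$-dimensional marginals within $O(n^{3/2})e^{-cN^2/n}$ of each other, and that this is essentially tight. Williamson \cite{will1,will2} gave refinements. These results explain the scale $N^2$. They do not cover a number of colors that grows with the sample, and their lower bounds are free to choose both laws, whereas here one law is prescribed. Newman \cite{newman} studies the complementary situation in which a few coordinates determine an exchangeable law exactly.

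Several of our tools are borrowed. Comparing mixtures with equal moments through polynomial approximation is a standard method \cite{bmtw,wuyang}. The scale $\sqrt{n\kappa_n}$ was suggested by the quantum query complexity $\sqrt{nd}$ of drawing $n$ samples from a law on $d$ points \cite{hamoudi}, together with the polynomial method of \cite{beals}. Our examples use lattice cubature by Poisson summation, as in \cite{frolov}. They are detected because a lattice remains visible under noise below its smoothing scale, cf.\ \cite{mr}.

Section \ref{sec:model} fixes notation and introduces the quantity to be estimated. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Observations take values in a Polish space $\mathbb{X}$ with Borel $\sigma$-algebra $\mathcal{X}$. Exchangeable sequences are always infinite. We write $X_{1:n}=(X_1,\ldots,X_n)$, and $K_n(X)$ for the number of distinct values in $X_{1:n}$. The total variation distance $\dtv$ between the laws of two random elements takes values in $[0,1]$. The Euclidean norm is $|\cdot|$, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

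Let $X$ and $Y$ be exchangeable, with directing random measures $\tilde P$ and $\tilde P'$. Given a measurable partition $A_1,\ldots,A_d$ of $\mathbb{X}$, put $p=(\tilde P(A_i))_{i\leq d}$ and $p'=(\tilde P'(A_i))_{i\leq d}$. By de Finetti's theorem, $X_{1:N}\eqd Y_{1:N}$ implies
\begin{equation}\label{moments}
\EE f(p)=\EE f(p')\qquad\text{for all polynomials $f$ of degree at most $N$.}
\end{equation}

We use two properties of a Dirichlet process $\tilde P\sim\mathrm{DP}(\theta,\nu)$, see \cite[Chapter 4]{gvdv}. First, $\tilde P$ can be written as $\sum_jV_j\delta_{U_j}$, with positive stick-breaking weights $V_j$ that sum to one. Second, if all $\alpha_i:=\theta\nu(A_i)$ are positive, then
\begin{equation}\label{selfsimilar}
\tilde P=\sum_{i=1}^dp_i\tilde P_i,\qquad p\sim\mathrm{Dir}(\alpha_1,\ldots,\alpha_d),\qquad\tilde P_i\sim\mathrm{DP}(\alpha_i,\nu(\cdot\mid A_i)),
\end{equation}
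where $p,\tilde P_1,\ldots,\tilde P_d$ are independent. Suppose that we replace $p$ in \eqref{selfsimilar} by a random probability vector $p'$ that is independent of the $\tilde P_i$ and satisfies \eqref{moments}. Then the law of the first $N$ observations does not change, because $\EE[\tilde P^{\otimes N}\mid p]$ is a polynomial of degree $N$ in $p$. All our examples are built in this way.

\subsection{Exchangeable MVPS and its latent colors}

Let $\theta>0$ and let $R$ be a probability kernel. An MVPS$(\theta,\nu,R)$ is a sequence $X$ with $X_1\sim\nu$ and
\begin{equation}\label{mvps}
\PP(X_{n+1}\in\cdot\mid X_{1:n})=\frac{\theta\nu(\cdot)+\sum_{i=1}^nR_{X_i}(\cdot)}{\theta+n},\qquad n\geq1.
\end{equation}
It is exchangeable if and only if $R$ is $\nu$-a.e.\ equal to a regular conditional distribution $\nu(\cdot\mid\mathcal{G})$, for some sub-$\sigma$-algebra $\mathcal{G}\subseteq\mathcal{X}$ \cite{berti,ss}. Throughout, an \emph{exchangeable MVPS} is a sequence of this form. The choice $R_x=\delta_x$ gives the P\'olya sequence, whose prior is $\mathrm{DP}(\theta,\nu)$ \cite{bm}.

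Fix an exchangeable MVPS $X$. We call $Z_i:=R_{X_i}$ the \emph{latent color} of $X_i$, denote its law by $\bar\nu$, and set
\[\kappa_n:=\EE K_n(Z).\]
We say that $X$ has \emph{finitely many latent colors} if $\bar\nu$ is carried by a finite set, and \emph{infinitely many} otherwise. If $\bar\nu$ is a point mass, then $X$ is i.i.d. For $N\geq2$, define
\begin{equation}\label{Delta}
\Delta(N,n):=\sup\bigl\{\dtv(X_{1:n},Y_{1:n}):Y\text{ is exchangeable and }Y_{1:N}\eqd X_{1:N}\bigr\}.
\end{equation}
The sequences $Y$ in \eqref{Delta} are exactly the exchangeable sequences that have marginal $\nu$ and predict by the rule \eqref{mvps} at sample sizes $1,\ldots,N-1$. Clearly, $\Delta(N,n)$ is non-increasing in $N$ and non-decreasing in $n$.

\section{Results}\label{sec:results}

We first check that \eqref{Delta} accounts for every sequence that satisfies the postulate with a finite horizon. The proof in \cite{source} lets $n\to\infty$, so a separate argument is needed.

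\begin{proposition}\label{prop:finite}
Let $Y$ be exchangeable with marginal distribution $\nu$, and suppose that it satisfies \eqref{postulate} with horizon $N\geq3$. Then $Y_{1:N}\eqd X_{1:N}$ for some exchangeable MVPS $X$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $X$ be an exchangeable MVPS with infinitely many latent colors, and let $N=N_n\geq2$. As $n\to\infty$,
\begin{enumerate}
\item[(a)] if $\limsup N/\sqrt{n\kappa_n}<e^{-1}$, then $\Delta(N,n)\to1$;
\item[(b)] if $\liminf N/\sqrt{n\kappa_n}>1$, then $\Delta(N,n)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The sequences constructed for part (a) depend on $n$, and share with $X$ the entire law of the first $N$ observations. So they also satisfy the ``pure'' postulate of \cite[Theorem 3.2]{source} at all sample sizes below $N$. More generally, no further assumption about the first $N$ observations that is true for $X$ can rule them out.
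\end{remark}

\begin{remark}
We do not claim that either constant is optimal, and we do not know whether there is a single critical constant. The value $e^{-1}$ comes from the Minkowski--Hlawka bound for lattice packings.
\end{remark}

The rates in the next two examples follow from Lemma \ref{lem:colors}.

\begin{example}[Dirichlet and Dirichlet invariant processes]
If $\bar\nu$ is diffuse, then $\kappa_n\sim\theta\log n$. This covers $R_x=\delta_x$ with $\nu$ diffuse, and $R_x=(\delta_x+\delta_{-x})/2$ with $\nu$ diffuse and symmetric on $\RR$. If $n\sim cN^2/(2\theta\log N)$, then $N/\sqrt{n\kappa_n}\to c^{-1/2}$. Hence $\Delta(N,n)\to0$ for $0<c<1$, and $\Delta(N,n)\to1$ for $c>e^2$.
\end{example}

\begin{example}[Mixture model]
Let $\mathcal{G}$ be generated by a countable partition $D_1,D_2,\ldots$ If $\nu(D_j)\asymp j^{-1/\beta}$ with $0<\beta<1$, then $\kappa_n\asymp(\log n)^\beta$, and $\Delta(N,n)$ passes from $0$ to $1$ at $n\asymp N^2/(\log N)^\beta$. If $\nu(D_j)=2^{-j}$, then $\kappa_n\sim\log_2\log n$, and the passage occurs at $n\asymp N^2/\log\log N$.
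\end{example}

For the Dirichlet process with diffuse base measure, the departure from the urn can be seen in the pattern of ties alone.

\begin{corollary}\label{cor:ewens}
Fix $\theta,c>0$, and let $n\sim cN^2/(2\theta\log N)$ as $N\to\infty$. Consider the exchangeable random partitions of $\mathbb{N}$ whose restriction to $\{1,\ldots,N\}$ has the Ewens$(\theta)$ law. The supremum, over these partitions, of the total variation distance between the restriction to $\{1,\ldots,n\}$ and the Ewens$(\theta)$ law tends to $0$ if $c<1$, and to $1$ if $c>e^2$.
\end{corollary}

\subsection{Arbitrary exchangeable sequences}

With a larger constant, the upper bound needs no urn structure. It depends on the state space only through the number of values that one of the two sequences is likely to display.

\begin{theorem}\label{thm:general}
Let $X$ and $Y$ be exchangeable sequences in a Polish space with $X_{1:N}\eqd Y_{1:N}$. For all integers $n,K\geq1$ such that $N\geq232\sqrt{nK}$,
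\[\dtv(X_{1:n},Y_{1:n})\leq\PP\bigl(K_{2n}(X)>K\bigr)+2^{3-K}.\]
\end{theorem}

Theorem \ref{thm:main}(a), applied to a P\'olya sequence, shows that $232$ cannot be replaced by any number below $e^{-1}$.

\subsection{Finitely many colors}

For comparison we record the finite case, where the scale is the one known for binary strings \cite{bmtw}.

\begin{proposition}\label{prop:colors}
Let $X$ be an exchangeable MVPS that is not i.i.d.\ and has finitely many latent colors, and let $N=N_n\geq2$. Then $\Delta(N,n)\to1$ if $N/\sqrt n\to0$, and $\Delta(N,n)\to0$ if $N/\sqrt n\to\infty$.
\end{proposition}

Theorem \ref{thm:general} also shows that the examples of Theorem \ref{thm:main}(a), observed through any fixed finite partition of $\mathbb{X}$, stay close to the urn for $o(N^2)$ steps. The factor $\kappa_n$ is therefore an infinite-dimensional effect.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
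Write $Rf(x)=\int f\,dR_x$, and let $H$ be the space of centered functions in $L^2(\nu)$. As in \cite{source}, the symmetry of $(Y_1,Y_2)$ makes $\nu(dx)R_x(dy)$ symmetric, so $R$ is a self-adjoint contraction of $H$. For $f\in H$ and $n<N$, we have $\EE[f(Y_{n+1})\mid Y_{1:n}]=\frac{a_n}{n}\sum_iRf(Y_i)$. Conditioning on $Y_1$ gives
\begin{equation}\label{operator}
a_1R=\frac{a_n}{n}\bigl(R+(n-1)a_1R^2\bigr)\qquad\text{on }H.
\end{equation}
If $R=0$ on $H$, then $Y_{1:N}$ is i.i.d.\ and the trivial $\mathcal{G}$ will do. Otherwise, the case $n=2$ gives $R^2=\lambda R$ on $H$ for some real $\lambda$. Moreover, $a_1\nu(fRf)=\EE[f(Y_1)f(Y_2)]\geq0$ by de Finetti's theorem. Hence $0<\lambda\leq1$, and $\Pi:=R/\lambda$ is an orthogonal projection of $H$. Extend it to $L^2(\nu)$ by $\Pi1=1$. As $\Pi$ preserves boundedness, bounded functions are dense both in its range and in its kernel.

For bounded $f,g,h\in H$,
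\[\EE[f(Y_1)g(Y_2)h(Y_3)]=\frac{a_1a_2}{2}\bigl\{\nu(f\cdot Rg\cdot Rh)+\nu(Rf\cdot g\cdot Rh)\bigr\}.\]
Take $f,h$ in the range of $\Pi$ and $g$ in its kernel. The right-hand side equals $a_1a_2\lambda^2\nu(fgh)/2$, and it becomes zero when $g$ and $h$ are exchanged. By exchangeability, $\nu(fgh)=0$, so $fh$ is in the range. Thus the bounded functions in the range form an algebra containing the constants. By the monotone class theorem, the range is $L^2(\mathcal{G})$, where $\mathcal{G}$ is generated by this algebra. It follows that $R=(1-\lambda)\nu+\lambda\nu(\cdot\mid\mathcal{G})$, $\nu$-a.e.

Finally, \eqref{operator} says that $c_n:=\lambda a_n/n$ satisfies $c_1=c_n(1+(n-1)c_1)$. So $c_n=1/(\theta+n)$ with $\theta=1/c_1-1>0$, and \eqref{postulate} becomes \eqref{mvps} with kernel $\nu(\cdot\mid\mathcal{G})$, for all $n<N$.
\end{proof}

The next lemma removes the kernel. Its first assertion is known \cite{berti,css}.

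\begin{lemma}\label{lem:reduction}
The latent sequence $Z$ is a P\'olya sequence with parameters $(\theta,\bar\nu)$, and $X$ and $Z$ have the same function $\Delta$.
\end{lemma}

\begin{proof}
For bounded $f$, the function $Rf$ is $\mathcal{G}$-measurable, so $\iint(Rf(y)-Rf(x))^2R_x(dy)\nu(dx)=0$. Using countably many $f$, we get
\begin{equation}\label{proper}
R_x(\{y:R_y=R_x\})=1\qquad\text{for $\nu$-a.e. }x.
\end{equation}
The image of \eqref{mvps} under $x\mapsto R_x$ is therefore the P\'olya rule.

Let $Y$ be as in \eqref{Delta}, with directing measure $\tilde P'$. For $g=f-Rf$, we have $\EE[\tilde P'(g)^2]=\EE[g(X_1)g(X_2)]=0$. Hence $\tilde P'=\int R_y\,\tilde P'(dy)$ a.s. The law of $Y_{1:n}$ is thus recovered by drawing one point, independently, from each of $R_{Y_1},\ldots,R_{Y_n}$. The same is true of $X$, so passing to latent colors preserves $\dtv$.

Conversely, let $Z'$ be exchangeable with $Z'_{1:N}\eqd Z_{1:N}$, and draw $Y_i$ from $Z'_i$, independently given $Z'$. Then $Y$ is exchangeable, $Y_{1:N}\eqd X_{1:N}$, and $R_{Y_i}=Z'_i$ a.s.\ by \eqref{proper}.
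\end{proof}

By Lemma \ref{lem:reduction} and Borel isomorphism, in the remaining proofs about MVPSs we assume that \emph{$X$ is a P\'olya sequence with parameters $(\theta,\nu)$ on $[0,1]$}. We write $K_n=K_n(X)$. Let $U_1,U_2,\ldots$ be i.i.d.\ with law $\nu$, and let $\Phi$ be the linear interpolation of $j\mapsto\EE K_j(U)$, with $\Phi(0)=0$.

\begin{lemma}\label{lem:colors}
Suppose that $\nu$ is not carried by a finite set. Then $\kappa_n\sim\Phi(\theta\log n)\to\infty$, $\kappa_n=O(\log n)$, and $K_n/\kappa_n\to1$ in probability. If $\log n'/\log n\to a\in(0,1]$, then all limit points of $\kappa_{n'}/\kappa_n$ lie in $[a,1]$.
\end{lemma}

\begin{proof}
We may generate $X_{i+1}$ by taking the next unused $U_j$ with probability $\theta/(\theta+i)$, and copying a uniformly chosen past observation otherwise. Then $K_n=K_{T_n}(U)$, where $T_n$ is a sum of independent Bernoulli variables, is independent of $U$, and satisfies $T_n/(\theta\log n)\to1$ in $L^2$. The function $\Phi$ is concave, non-decreasing and unbounded, and $\Phi(s)\leq s$. Hence $\min(1,a)\leq\Phi(as)/\Phi(s)\leq\max(1,a)$ for $a,s>0$. By the Efron--Stein inequality, the variance of $K_j(U)$ is at most the expected number of values seen exactly once, and so at most $\Phi(j)$. All the claims follow.
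\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
A sample of size $n$ locates each of about $\kappa_n$ square roots of cell probabilities with standard error $1/(2\sqrt n)$. We shall move these coordinates to a lattice that is coarse enough to be seen at this resolution, while preserving all moments up to order $N$.

By monotonicity, we may take $N=\lfloor\gamma\sqrt{n\kappa_n}\rfloor$ with $0<\gamma<e^{-1}$. Throughout, $n$ is large, so $\sqrt n\leq N\leq n$. Constants $c,C>0$ do not depend on $n$. Fix $\delta\in(0,1/8)$ such that
\begin{equation}\label{delta}
e\gamma(1+\delta)^4<\sqrt{1-4\delta},
\end{equation}
and put
\begin{gather*}
k=\lceil(1-4\delta)\kappa_n\rceil,\qquad J=\lceil\sqrt{\kappa_n}\rceil,\qquad S=\{J+1,\ldots,J+k\},\\
\ell=n^{-1/2+\delta/2},\qquad b=n^{-1/2+\delta/4}.
\end{gather*}

\noindent\textit{Step 1: a partition and a typical set.}
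The quantiles of $\nu$ of orders $j/\lceil\log^3n\rceil$ cut $[0,1]$ into $O(\log^3n)$ pieces, each a singleton or an interval of mass at most $\log^{-3}n$. Merge the pieces of mass below $1/n$ into a heaviest piece. We obtain cells $A_1,\ldots,A_d$, with $d=O(\log^3n)$ and $\alpha_i=\theta\nu(A_i)\geq\theta/n$. Since $\EE T_n^2=O(\log^2n)$,
\begin{equation}\label{separate}
\text{w.h.p.\ the distinct values of $X_{1:n}$ lie in distinct cells.}
\end{equation}
In particular, $d>J+k$ by Lemma \ref{lem:colors}.

Let $Q=\mathrm{Dir}(\alpha_1,\ldots,\alpha_d)$. For a probability vector $p$, let $x_1\geq\cdots\geq x_d$ be the numbers $\sqrt{p_i}$ in decreasing order, and let $x_S=(x_i)_{i\in S}$. Denote by $G$ the set of $p$ such that
\[\text{(i) }x_{J+k}\geq\ell,\qquad\text{(ii) }x_i-x_{i+1}>5b\ \text{ for all }i\leq J+k,\qquad\text{(iii) }|x_S|\leq\delta x_1/4.\]
We claim that $Q(G)\to1$.

For (i), let $n'=\lfloor n^{1-2\delta}\rfloor$. By Lemma \ref{lem:colors} and \eqref{separate}, w.h.p.\ $X_{1:n'}$ visits at least $(1-3\delta)\kappa_n\geq J+k$ cells. The probability that it visits a cell with $p_i<\ell^2$ is at most $n'd\ell^2\to0$.

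If (i) holds and (ii) fails, then $|\log(p_i/p_j)|\leq Cb/\ell$ for some $i\neq j$. The ratio $p_i/p_j$ is distributed as a ratio of independent gamma variables. Its logarithm therefore has a density bounded by $\sup_{0<\alpha\leq\theta}\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)<\infty$. So this event has probability $O(d^2b/\ell)\to0$.

For (iii), the stick-breaking representation gives $x_1^2\geq V_1$ and $|x_S|^2\leq\sum_{j>J}V_j\to0$. This proves the claim.

For $p\in G$ and $v\in\RR^k$ with $|v|\leq b$, define a probability vector $p[v]$ as follows. Replace $x_S$ by $x'_S=x_S+v$, and replace $x_1$ by the number $x'_1>0$ that restores the sum of squares to one. Keep the other coordinates, and keep every coordinate attached to its cell. Since $x_1\geq d^{-1/2}$, condition (iii) gives $|(x'_1)^2-x_1^2|\leq b(2|x_S|+b)\leq bx_1$. Thus $x'_1$ exists and $|x'_1-x_1|\leq b$. By (ii), the order of the cells is unchanged and the first $J+k$ gaps still exceed $3b$.

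On a region where the order of the cells is fixed, relabel the $\alpha_i$ in that order. In the coordinates $(x_2,\ldots,x_d)$, the density of $Q$ is proportional to $x_1^{2\alpha_1-2}\prod_{i\geq2}x_i^{2\alpha_i-1}$. The map $p\mapsto p[v]$ is a translation in these coordinates, and on $G$ it changes the density by a factor $\exp(O(kb/\ell))$. Therefore, uniformly in $|v|\leq b$,
\begin{equation}\label{domination}
\text{the image of $Q|_G$ under $p\mapsto p[v]$ is at most $(1+o(1))Q$.}
\end{equation}

\medskip\noindent\textit{Step 2: a lattice and a test.}
Set
\[\rho=2(1+\delta)^3N,\qquad r=(1+\delta)\sqrt{k/(4n)},\]
and let $\omega_k\leq(2\pi e/k)^{k/2}$ be the volume of the unit ball in $\RR^k$. The Minkowski--Hlawka theorem \cite[Chapter VI]{cassels} states that, for $k\geq2$ and a centered ball of volume less than $D$, some lattice of covolume $D$ has no non-zero point in the ball. Choose a lattice $\Lambda^*$ of covolume $2\omega_k\rho^k$ whose non-zero vectors have length at least $\rho$. Then
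\[\Lambda:=\{y\in\RR^k:\xi\cdot y\in2\pi\mathbb{Z}\text{ for all }\xi\in\Lambda^*\}\]
has covolume $|\Lambda|=(2\pi)^k/(2\omega_k\rho^k)$.

Given a sample of size $n$, let $\hat p$ be its vector of relative cell frequencies, and $\hat x$ the square roots in decreasing order. For $w\in\RR^k$, let $\mathcal{E}$ be the set of samples for which $\hat x_S$ is within distance $r$ of $\Lambda+w$. Averaging over $w\in\RR^k/\Lambda$, we can fix $w$ so that
\begin{equation}\label{null}
\PP(X_{1:n}\in\mathcal{E})\leq\frac{\omega_kr^k}{|\Lambda|}\leq2\Bigl(\frac{er\rho}{k}\Bigr)^k\leq2\Bigl(\frac{e\gamma(1+\delta)^4}{\sqrt{1-4\delta}}\Bigr)^k\longrightarrow0,
\end{equation}
by \eqref{delta}.

\medskip\noindent\textit{Step 3: local cubature.}
Let $M=\lceil\log^5n\rceil$. Take the product $\varphi_0$ of $k$ copies of a fixed smooth probability density supported in $[-1,1]$, each rescaled by the factor $b/(M\sqrt k)$. Then $\|\partial_u\varphi_0\|_1\leq CkM/b$ for every unit vector $u$. The $M$-fold convolution $\varphi=\varphi_0^{*M}$ is a probability density supported in $\{|v|\leq b\}$, and
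\begin{equation}\label{bump}
\|\partial_u^j\varphi\|_1\leq(CkM/b)^j,\qquad0\leq j\leq M.
\end{equation}
Write $\|f\|_\infty$ for the supremum of $|f|$ over probability vectors. We show that, for all $p\in G$ and all polynomials $f$ of degree at most $N$,
\begin{equation}\label{cubature}
\biggl||\Lambda|\sum_{v\in\Lambda+w-x_S}\varphi(v)f(p[v])-\int\varphi(v)f(p[v])\,dv\biggr|\leq e^{-c\log^5n}\|f\|_\infty.
\end{equation}

Assume $\|f\|_\infty=1$. Any $\zeta\in\mathbb{C}^d$ with $\sum_i\zeta_i^2=1$ can be written as $\cos(\ii\tau)\mathbf{e}+\sin(\ii\tau)\mathbf{e}'$, with $\mathbf{e},\mathbf{e}'$ real and orthonormal, and $\sinh\tau=|\mathrm{Im}\,\zeta|$. On the great circle through $\mathbf{e}$ and $\mathbf{e}'$, the function $f$ of the squared coordinates is a trigonometric polynomial of degree at most $2N$, bounded by one. By the maximum principle,
\begin{equation}\label{growth}
|f(\zeta_1^2,\ldots,\zeta_d^2)|\leq e^{2N\tau}\leq e^{2N|\mathrm{Im}\,\zeta|}.
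\end{equation}

The function $F(v)=f(p[v])$ is a polynomial in $v$. Let $|v|\leq b$, let $u\in\RR^k$ be a unit vector, and let $z\in\mathbb{C}$, $|z|\leq b$. Up to the order of the cells, $F(v+zu)=f(\zeta_1^2,\ldots,\zeta_d^2)$, where
\[\zeta_S=x'_S+zu,\qquad\zeta_1^2=(x'_1)^2-2z\,u\cdot x'_S-z^2,\qquad\mathrm{Re}\,\zeta_1\geq0,\]
and $\zeta_i=x_i$ for the other indices. By (iii), $|\zeta_1-x'_1|\leq|z|(2|x_S|+3b)/x'_1\leq\delta|z|$. Hence \eqref{growth} gives $|F(v+zu)|\leq e^{\rho_0|z|}$, where $\rho_0=2(1+\delta)N$. Cauchy's estimate on the circle $|z|=j/\rho_0\leq b$ yields
\[|\partial_u^jF(v)|\leq j!\,(e/j)^j\rho_0^j\leq3M\rho_0^j,\qquad1\leq j\leq M.\]
Also $|F(v)|\leq1$. Since $kM/b=o(N)$, Leibniz's rule and \eqref{bump} imply
\[\|\partial_u^M(\varphi F)\|_1\leq3M(\rho_0+CkM/b)^M\leq3M\Bigl(\frac{\rho}{1+\delta}\Bigr)^M.\]
Integrating by parts in the direction of $\xi$, we see that the Fourier transform of $\varphi F$ at $\xi\neq0$ has modulus at most $3M(1+\delta)^{-M}(\rho/|\xi|)^M$.

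By Poisson summation, the left-hand side of \eqref{cubature} is at most the sum of these bounds over $\xi\in\Lambda^*\setminus\{0\}$. The points of $\Lambda^*$ are $\rho$-separated, so for $j\geq1$ at most $(2j+3)^k\leq(5j)^k$ of them satisfy $j\rho\leq|\xi|<(j+1)\rho$. The sum is thus at most $6M5^k(1+\delta)^{-M}$. As $k=O(\log n)$, this proves \eqref{cubature}.

\medskip\noindent\textit{Step 4: exact agreement of moments.}
Define positive measures $\mu_1,\mu_2$ on the simplex by
\[\mu_1(f)=\int_G\int\varphi(v)f(p[v])\,dv\,Q(dp),\qquad
\mu_2(f)=\int_G|\Lambda|\sum_{v\in\Lambda+w-x_S}\varphi(v)f(p[v])\,Q(dp).\]
By \eqref{domination}, $\mu_1\leq(1+o(1))Q$. By \eqref{cubature} with $f=1$, the total mass of $\mu_2$ tends to one.

Let $f$ have degree at most $N$, let $|f|$ attain its maximum on the simplex at $p^*$, and put $s=1/(4N^2)$. Markov's inequality for polynomials, applied on segments, shows that $|f|\geq\|f\|_\infty/2$ at all points $p=(1-s)p^*+sq$ with $q$ in the simplex. At such points $p_i^{\alpha_i-1}\geq(sq_i)^{\alpha_i}$. Integrating in $q$, we find that they form a set of $Q$-measure at least
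\[s^{d-1+\theta}\frac{\alpha_1\cdots\alpha_d}{\theta(\theta+1)\cdots(\theta+d-1)}\geq e^{-C\log^4n}.\]
Therefore $\|f\|_\infty\leq2e^{C\log^4n}\|f\|_{L^1(Q)}$. Together with \eqref{cubature}, this shows that the functional $\mu_1-\mu_2$ has norm $o(1)$ on the polynomials of degree at most $N$, viewed as a subspace of $L^1(Q)$. By the Hahn--Banach theorem, there is a function $\psi$ with $\sup|\psi|=o(1)$ such that $\mu_1(f)-\mu_2(f)=\int f\psi\,dQ$ for all these polynomials.

Choose $\varepsilon_n\to0$ with $\mu_1+|\psi|Q\leq(1+\varepsilon_n)Q$, and set
\[Q':=Q+\frac{\mu_2-\mu_1+\psi Q}{1+\varepsilon_n}\ \geq\ \frac{\mu_2}{1+\varepsilon_n}.\]
Then $Q'$ is a probability measure with exactly the same moments as $Q$ up to order $N$. Let $Y$ be the exchangeable sequence obtained by putting $p'\sim Q'$ in place of $p$ in \eqref{selfsimilar}. Then $Y_{1:N}\eqd X_{1:N}$.

\medskip\noindent\textit{Step 5: the test detects $Y$.}
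In view of \eqref{null}, it remains to prove that $\PP(Y_{1:n}\in\mathcal{E})\to1$. By Step 4, it is enough to prove this conditionally on $p'=p[v]$, uniformly over $p\in G$ and $|v|\leq b$ with $x'_S\in\Lambda+w$. Under this conditioning,
\[\EE\sum_{i=1}^d\bigl(\sqrt{\hat p_i}-\sqrt{p'_i}\bigr)^2\leq\sum_{i:\,p'_i>0}\frac{\EE(\hat p_i-p'_i)^2}{p'_i}\leq\frac dn=o(b^2).\]
So w.h.p.\ every $\sqrt{\hat p_i}$ is within $b$ of $\sqrt{p'_i}$. In that case the same cells hold the first $J+k$ ranks in $\hat p$ and in $p'$, and $\hat x_i/x'_i=1+O(b/\ell)$ for $i\in S$. Consequently,
\[|\hat x_S-x'_S|^2=\sum_{i\in S}\frac{(\hat x_i^2-(x'_i)^2)^2}{(\hat x_i+x'_i)^2}\leq(1+o(1))\frac{\chi^2}{4n}.\]
Here $\chi^2$ is Pearson's statistic for $k+1$ classes, namely the cells whose rank in $p'$ is in $S$, and the union of all other cells. Its mean is $k$. Its variance is at most $2k$ plus the sum of the reciprocal expected counts \cite{haldane}. These counts are at least $n^\delta/4$, so the variance is at most $3k$. Thus w.h.p.\ $\chi^2\leq(1+\delta)k$ and $|\hat x_S-x'_S|\leq r$, which means that $Y_{1:n}\in\mathcal{E}$.
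\end{proof}

\subsection{The upper bounds}

Let $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $\Sigma_d=\{p\in\RR_+^d:\sum_ip_i\leq1\}$. For $m\in\mathbb{N}_0^d$, write $\supp m=\{i:m_i>0\}$ and
\[h^t_m(p)=\prod_{i=1}^d\pi_{m_i}(tp_i),\qquad p\in\Sigma_d.\]
We approximate these Poisson probabilities in two ways. The first is uniform in the dimension $d$. The second needs $d\leq K$, but has constant close to one.

\begin{lemma}\label{lem:sparse}
Let $K$ be an integer with $1\leq K\leq t$. For every $d$, there are polynomials $g_m$ of degree at most $232\sqrt{tK}$ such that
\[\sum_{m:\,\#\supp m\leq K}|h^t_m(p)-g_m(p)|\leq2^{-K}\qquad\text{for all }p\in\Sigma_d.\]
\end{lemma}

\begin{proof}
Put $M=11K$ and $L=99t$, so that $L\geq9M$.

\medskip\noindent\textit{Step 1.} We find a polynomial $r$ of degree at most $7\sqrt{LM}=231\sqrt{tK}$ with
\begin{equation}\label{univariate}
|e^{-4u}-r(u)|\leq2^{1-M}(1+u/M)^{-M},\qquad0\leq u\leq L.
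\end{equation}
Write $u=L\sin^2\vartheta$, so that $\cos2j\vartheta$ is a polynomial of degree $|j|$ in $u$. We begin with the usual random-walk approximation, cf.\ \cite{sv}. If $D$ is the difference of two independent Poisson$(L)$ variables, then $e^{-4u}=\EE\cos2D\vartheta$, and $\EE e^{\lambda D}\leq e^{2L\lambda^2}$ for $|\lambda|\leq1$. With $\lambda=\sqrt{M/L}$, we get $\PP(|D|>5\sqrt{LM})\leq2e^{-3M}\leq10^{-M}$. Discarding this event gives a polynomial $r_0$ of degree at most $5\sqrt{LM}$ with $|e^{-4u}-r_0(u)|\leq10^{-M}$.

To make the error decay in $u$, let $j=\lceil\sqrt{L/M}\rceil\leq\frac43\sqrt{L/M}$ and consider the Fej\'er polynomial
\[s(u)=\Bigl(\frac{\sin j\vartheta}{j\sin\vartheta}\Bigr)^2=\sum_{|i|<j}\frac{j-|i|}{j^2}\cos2i\vartheta.\]
The first expression gives $0\leq s\leq\min(1,M/u)$. The second, with $1-\cos2i\vartheta\leq2i^2\sin^2\vartheta$, gives $1-s\leq j^2u/(3L)\leq u/M$. The polynomial $W(u)=\PP(\mathrm{Bin}(2M,s(u))\geq M)$ has degree at most $2\sqrt{LM}$. A union bound gives $W\leq(4s)^M$ and $1-W\leq(4(1-s))^M$. Hence
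\[W(u)\leq\min(1,4M/u)^M\leq5^M(1+u/M)^{-M},\]
and
\[e^{-4u}(1-W(u))\leq e^{-u}\sup_{v\geq0}e^{-3v}(4v/M)^M=e^{-u}\Bigl(\frac4{3e}\Bigr)^M\leq2^{-M}(1+u/M)^{-M}.\]
Thus $r=r_0W$ satisfies \eqref{univariate}.

\medskip\noindent\textit{Step 2.} We write $h^t_m$ as a signed mixture of Gaussian functions. Let $\xi,\xi'$ be independent centered normal variables with variance $1/8$, and put $q_j(z)=\EE\,\pi_j((z+\ii\xi')^2)$ for $z\in\RR$. Note that
\[|\pi_j(\zeta^2)|=e^{2(\mathrm{Im}\,\zeta)^2}\pi_j(|\zeta|^2),\qquad\EE e^{2(\xi')^2}=\sqrt2,\qquad\sum_{j\geq0}\frac{\pi_j(\lambda)}{j+1}=\frac{1-e^{-\lambda}}{\lambda}.\]
It follows that $q_j$ is well defined, real and even, and that
\begin{equation}\label{qbounds}
|q_0(z)|\leq\sqrt2\,e^{-z^2},\qquad\sum_{j\geq0}\frac{|q_j(z)|}{j+1}\leq\sqrt2\min(1,z^{-2}).
\end{equation}
The law of $\xi+\ii\xi'$ is rotation invariant, so the mean value property gives $\pi_j(y^2)=\EE q_j(y+\xi)$.

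Let $\supp m=S$ and $k=\#S\leq K$. Define $y\in\RR^{k+1}$ by $y_i=\sqrt{tp_i}$ for $i\in S$, and $y_0=(t\sum_{i\notin S}p_i)^{1/2}$. Then $|y|^2\leq t$. Using $\pi_j(\lambda)=\lambda\pi_{j-1}(\lambda)/j$, we obtain
\[h^t_m(p)=\Bigl(\frac2{\sqrt\pi}\Bigr)^{k+1}\int_{\RR^{k+1}}e^{-4|y-z|^2}q_0(z_0)\prod_{i\in S}\frac{y_i^2q_{m_i-1}(z_i)}{m_i}\,dz.\]
Define $g_m$ by the same formula, with $r(|y-z|^2)\mathbf{1}\{|z|^2\leq44t\}$ in place of $e^{-4|y-z|^2}$. This is a polynomial in $y$ that is even in each variable. It is therefore a polynomial in $p$, of degree at most $K+\deg r\leq232\sqrt{tK}$.

\medskip\noindent\textit{Step 3.} We sum the errors. If $|z|^2\leq44t$, then $|y-z|^2\leq L$ and \eqref{univariate} applies. Otherwise $|y-z|^2\geq M$. In both cases, the kernels in $h^t_m$ and $g_m$ differ by at most
\[2^{1-M}(1+|y-z|^2/M)^{-M}\leq2^{1-M}\,\EE e^{-V|y-z|^2},\]
where $V$ is the minimum of $1$ and a gamma variable with shape and rate $M$. By \eqref{qbounds},
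\[\sum_{m:\,\supp m=S}|h^t_m(p)-g_m(p)|\leq2^{K+2-M}\,\EE\Bigl[I_0\prod_{i\in S}I_i\Bigr],\]
where
\[I_0=\int e^{-z^2-V(y_0-z)^2}dz\leq2e^{-Vy_0^2/2},\qquad I_i=y_i^2\int\min(1,z^{-2})e^{-V(y_i-z)^2}dz.\]
Since $\int\min(1,z^{-2})\,dz=4$, we have $I_i\leq4y_i^2$. From $y_i^2\leq2z^2+2(y_i-z)^2$, we also get $I_i\leq2\sqrt{\pi/V}+8/(eV)\leq8/V$. Together these give $I_i\leq(16/V)(1-e^{-Vy_i^2/2})$. The dimension now disappears, because
\[\sum_{S\subseteq\{1,\ldots,d\}}\ \prod_{i\notin S}e^{-Vtp_i/2}\prod_{i\in S}\bigl(1-e^{-Vtp_i/2}\bigr)=1.\]
Finally, $\EE V^{-K}\leq1+(M/(M-K))^K\leq2^{K+1}$. The total error is at most
\[2^{K+2-M}\cdot2\cdot16^K\cdot2^{K+1}=2^{4-5K}\leq2^{-K}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:dense}
For each $\delta>0$ there are numbers $\eta_K\to0$ with the following property. For all $t\geq1$ and $d\leq K$, there are polynomials $g_m$ of degree at most $(1+\delta)^2\sqrt{tK}$ such that
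\[\sum_{m\in\mathbb{N}_0^d}|h^t_m(p)-g_m(p)|\leq\eta_K\qquad\text{for all }p\in\Sigma_d.\]
\end{lemma}

\begin{proof}
Let $a=(1+\delta)\sqrt{tK}$, and fix $\tau>0$ with $\sinh\tau<(1+\delta)\tau$. A shift of contour bounds the $j$th Fourier coefficient of $e^{\ii a\cos\vartheta}$ by $e^{a\sinh\tau-|j|\tau}$. Truncating the series, we obtain a complex polynomial $q$ of degree at most $(1+\delta)a$ such that $\sup_{|s|\leq a}|e^{\ii s}-q(s)|\to0$ as $a\to\infty$.

Let $\xi$ be standard normal in $\RR^d$, let $y_i=\sqrt{tp_i}$, and set
\[F_y=e^{\ii y\cdot\xi},\qquad\tilde F_y=q(y\cdot\xi)\,\mathbf{1}\{|\xi|\leq(1+\delta)\sqrt K\}.\]
Since $|y|\leq\sqrt t$ and $d\leq K$, the law of large numbers gives $\|F_y-\tilde F_y\|_2\leq\varepsilon_K$, where $\varepsilon_K\to0$ does not depend on $t$, $d$ or $p$. For the orthonormal Hermite polynomials $H_m$,
\[\EE[F_yH_m(\xi)]=e^{-|y|^2/2}\prod_i\frac{(\ii y_i)^{m_i}}{\sqrt{m_i!}},\]
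and the squared modulus of this number is $h^t_m(p)$. Define $g_m=|\EE[\tilde F_yH_m(\xi)]|^2$. Changing the sign of $y_i$ multiplies this expectation by $(-1)^{m_i}$. So $g_m$ is a polynomial in $y$ of degree at most $2\deg q$ that is even in each variable, and hence a polynomial in $p$ of degree at most $\deg q$. By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_m|h^t_m-g_m|\leq\varepsilon_K(2+\varepsilon_K)$.
\end{proof}

In the next two proofs, we replace each observation by the label of its cell in a finite measurable partition, with $p,p'$ as in \eqref{moments}. The bounds will not depend on the partition. This suffices, because events determined by finite partitions form an algebra generating $\mathcal{X}^{\otimes n}$. Let $\mathsf{d}_j$ be the distance between the two label sequences of length $j$. It is non-decreasing in $j$, and by exchangeability it equals the distance between the vectors of cell counts.

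\begin{proof}[Proof of Theorem \ref{thm:general}]
If $K>n$, then $N>n$ and there is nothing to prove. Otherwise, let $\mathcal{N}$ be Poisson$(n)$. Its median is $n$, and $\PP(\mathcal{N}>2n)\leq n/(n+1)^2\leq1/4$. Hence $\beta:=\PP(n\leq\mathcal{N}\leq2n)\geq1/4$. Now
\[\beta\,\mathsf{d}_n\leq\sum_{j=n}^{2n}\pi_j(n)\mathsf{d}_j=\sum_{m:\,n\leq\sum_im_i\leq2n}\bigl(\EE h^n_m(p)-\EE h^n_m(p')\bigr)^+.\]
The terms with $\#\supp m>K$ contribute at most $\beta\,\PP(K_{2n}(X)>K)$. By Lemma \ref{lem:sparse} and \eqref{moments}, the others contribute at most $2\cdot2^{-K}$. Division by $\beta$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
A short pilot sample already contains almost all the colors that appear by time $n$. We apply Lemma \ref{lem:dense} to these colors, and use the more costly Lemma \ref{lem:sparse} only for the pilot sample and for the few colors that it misses.

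Let $Y$ be as in \eqref{Delta}. Fix $\delta\in(0,1)$, and put $K=\lceil(1+\delta)\kappa_n\rceil$ and $K'=\lceil2\delta\kappa_n\rceil$. Take independent Poisson variables $\mathcal{N}_1,\mathcal{N}_2$ with means $\delta n$ and $n$, independent of the observations. Let $l$ be the cell counts of the first $\mathcal{N}_1$ observations, and $m$ those of the next $\mathcal{N}_2$. Write $B=\supp l$, and call $(l,m)$ \emph{good} if $\#B\leq K$ and $\#(\supp m\setminus B)\leq K'$. By Lemma \ref{lem:colors}, w.h.p.
\[(1-\delta)\kappa_n\leq K_{\lfloor\delta n/2\rfloor}\leq K_{\mathcal{N}_1}\leq K_{\mathcal{N}_1+\mathcal{N}_2}\leq K_{3n}\leq(1+\delta)\kappa_n.\]
On this event, the pair produced by $X$ is good for every partition.

Given $p$, the probability of $(l,m)$ is
\[h^{\delta n}_l(p)\cdot h^n_{m_B}(p_B)\cdot h^n_{m_{B^c}}(p_{B^c}),\]
where subscripts $B$ and $B^c$ denote restrictions. For good pairs, approximate the first factor by Lemma \ref{lem:sparse} with parameter $K$, the second by Lemma \ref{lem:dense} with parameter $K$, and the third by Lemma \ref{lem:sparse} with parameter $K'$. For large $n$, the product of the three polynomials has degree at most
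\[232\sqrt{\delta nK}+(1+\delta)^2\sqrt{nK}+232\sqrt{nK'}\leq(1+C\sqrt\delta)\sqrt{n\kappa_n},\]
with $C$ absolute. This is at most $N$ if $\delta$ is small enough and $n$ is large.

Let $\eta=\max(2^{-K},\eta_K,2^{-K'})\to0$. Expand the error of the product in terms of the three individual errors, and sum first over $m$ and then over $l$. The total absolute error over good pairs is at most $(1+\eta)^3-1$, for every $p$. By \eqref{moments}, the distance between the laws of $(l,m)$ under $X$ and under $Y$ is at most
\[\PP(\text{the pair produced by $X$ is not good})+2\bigl((1+\eta)^3-1\bigr)=o(1),\]
uniformly in $Y$ and in the partition. Considering $l+m$ shows that this distance is at least $\PP(\mathcal{N}_1+\mathcal{N}_2\geq n)\,\mathsf{d}_n$. As the last probability tends to one, $\Delta(N,n)\to0$.
\end{proof}

\subsection{Partitions and finitely many colors}

\begin{proof}[Proof of Corollary \ref{cor:ewens}]
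Let $X$ be the P\'olya sequence with $\nu$ uniform on $[0,1]$. Its ties form the Ewens$(\theta)$ partition, and $N/\sqrt{n\kappa_n}\to c^{-1/2}$. Given a partition as in the statement, attach i.i.d.\ uniform labels to its blocks. This produces an exchangeable $Y$ with $Y_{1:N}\eqd X_{1:N}$, so the case $c<1$ follows from Theorem \ref{thm:main}(b).

For $c>e^2$, take the partition generated by the sequence $Y$ in the proof of Theorem \ref{thm:main}(a), with $c^{-1/2}<\gamma<e^{-1}$. The test $\mathcal{E}$ depends only on the ranked cell counts. By \eqref{separate}, the non-zero counts are w.h.p.\ the block sizes under $X$. It suffices to show the same under $Y$.

Passing from $p$ to $p[v]$ changes only $k+1$ coordinates, and so adds at most $k+1$ to the expected number of occupied cells. By \eqref{cubature} with $f=1$, the $\mu_2$-integral of this expected number is at most $2(\kappa_n+k+1)=O(\log n)$. Hence w.h.p.\ $Y_{1:n}$ occupies at most $\log^{3/2}n$ cells. Given the cell labels, the observations in $A_i$ form a P\'olya sequence with constant $\alpha_i\leq\theta\log^{-3}n$. They fail to be all equal with probability at most $\alpha_i(1+\log n)$. A union bound over the occupied cells completes the proof.
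\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:colors}]
If $N/\sqrt n\to\infty$, apply Theorem \ref{thm:general} to the latent sequence, with $K=\lfloor N^2/(232^2n)\rfloor\to\infty$.

Suppose that $N/\sqrt n\to0$, and choose $s_n\to\infty$ with $s_nN/\sqrt n\to0$. Take a set $A$ with $0<\nu(A)<1$. In \eqref{selfsimilar} for the partition $\{A,A^c\}$, replace the beta law of $\tilde P(A)$ by its $N$-point Gauss quadrature, a probability measure with the same first $2N-1$ moments. Under the resulting sequence, the relative frequency of $A$ is w.h.p.\ within $s_n/\sqrt n$ of a node. Under $X$, this event has probability at most $o(1)$ plus the probability that $\tilde P(A)$ is within $2s_n/\sqrt n$ of a node. The latter tends to zero, since the beta law is absolutely continuous and the set in question has length at most $4s_nN/\sqrt n$.
\end{proof}

\end{document}
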